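\documentclass[11pt]{article}
\usepackage{fullpage,natbib,amsmath,amssymb,amsthm,hyperref}
\newcommand{\cS}{\mathcal S}\newcommand{\cA}{\mathcal A}
\newcommand{\cX}{\mathcal X}\newcommand{\cE}{\mathcal E}
\newcommand{\cV}{\mathcal V}\newcommand{\cW}{\mathcal W}
\newcommand{\cK}{\mathcal K}\newcommand{\cH}{\mathcal H}
\newcommand{\RR}{\mathbb R}\newcommand{\EE}{\mathbb E}\newcommand{\FF}{\mathbb F}
\newcommand{\wt}{\widetilde}\newcommand{\tr}{\mathrm{tr}}
\newcommand{\reg}{\mathrm{Regret}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\title{The Cost of Fixed Next-State Features:\\
Core Regression, Kernels, and Regret Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

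\begin{document}
\maketitle

\begin{abstract}
Model-based reinforcement learning often regresses fixed features of the next state on features of the state-action pair, and then plans with the fitted matrix. For transition models $P=\phi^\top M^*\psi$ with $d$ state-action features and $d'$ next-state features, Yang and Wang obtained regret $\wt O(d\sqrt T)$ in this way under a regularity condition on $\psi$. They asked whether the condition can be relaxed and whether better confidence balls would help. We prove lower bounds for every choice of regression targets and every planner, when the regression is solved to an arbitrarily small positive tolerance. With $d'$ targets, the best achievable regret is $\wt\Theta(d\sqrt{d'T})$, which is $\wt\Theta(d^{3/2}\sqrt T)$ for $d'$ proportional to $d$. More importantly, no polynomial number of targets closes the gap. With $d^C$ targets the regret is $d^{1+\Omega(1/C)}\sqrt T$ or more, and reaching $\wt O(d\sqrt T)$ takes $d^{\Omega(\log d/\log\log d)}$ targets. A similar bound holds for every bounded kernel. The hard models are exactly specified and have horizon three, and known algorithms that change their regression target during learning solve them with regret $\wt O(d\sqrt T)$.
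\end{abstract}

\section{Introduction}
In reinforcement learning (RL), an agent controls an unknown Markov decision process (MDP) and improves from its own experience. Its regret after $T$ steps is the reward it has lost against an optimal policy. When the states are too many to tabulate, a model-based agent usually predicts a vector of features of the next state. It fixes these features in advance, fits the prediction by least squares, and plans with the fit. Linear models \citep{parr} and kernel embeddings of transitions \citep{grune} both work this way. One matrix then summarizes all past transitions and serves every value function that the planner will meet.

\citet{yw} gave a regret analysis of this approach. They assume that $P(s'\mid s,a)=\phi(s,a)^\top M^*\psi(s')$ for known features and an unknown $d\times d'$ \emph{core} $M^*$. Their algorithm, MatrixRL, estimates the core by ridge regression and plans optimistically over a ball around the estimate. Its regret is $\wt O(d\sqrt T)$ times a factor that measures the regularity of $\psi$. They leave open whether the regularity condition can be relaxed and whether the ball can be improved.

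Later algorithms attain $\wt O(d\sqrt T)$ with no condition on $\psi$ \citep{zanette,he,voql}. They abandon the fixed summary and regress on the current value function, which changes during learning. It is natural to expect that this is only a convenience. The model has $dd'$ parameters, so a well-chosen summary of about that size ought to retain what matters. This suggests the question
\[
\text{\it Can regression on a moderate number of fixed next-state features be minimax optimal?}
\]
We show that it cannot.

\subsection{Our Approach and Main Results}
We let the learner replace $\psi$ by any map $\chi:\cS\to\RR^D$, whose coordinates we call \emph{targets}. The map may depend on the features, the reward and $T$. Before each episode the learner receives the design matrix and the ridge regression of $\chi(s')$ on $\phi(s,a)$, solved to a tolerance $\tau>0$. It may use these in any way, with unlimited memory and computation. Thus we do not assume optimism, or any particular confidence set. For constant horizon and large $T$, in the worst case over MDPs and solvers, we obtain the following.

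\begin{center}
\begin{tabular}{lll}
\hline
Targets & Regret & Reference\\
\hline
$D=d'\le d/16$ & $\wt\Theta(d\sqrt{d'T})$ & Theorems \ref{thm:upper} and \ref{thm:square}\\
$D\le d^C$, with $d'\le d$ & $\Omega(d^{1+1/(32C+16)}\sqrt T)$ & Theorem \ref{thm:poly}\\
any bounded kernel, $\tau\ge d^{-C}$ & $\Omega(d^{1+\Omega(1/C)}\sqrt T)$ & Theorem \ref{thm:kernel}\\
current value function & $\wt O(d\sqrt T)$ & \citet{he}\\
\hline
\end{tabular}
\end{center}

The first row identifies the price of the regularity condition. The regularity factor is always at least of order $\sqrt{d'}$, reweighting the states brings it down to $\sqrt{d'}$, and no confidence ball or planner removes it.

The second row is our main result. It rests on a linear family of distributions on matrices over a finite field. In this family a bounded function is easy to estimate from raw samples, but all its surrogates in a prescribed space of polynomial dimension have polynomially large variance. The effect is strong: for any $\eta>0$, the model can have $|\cS|^{\eta}$ features while even $|\cS|^{1-\eta}$ targets lose a polynomial factor.

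\subsection{Related Literature}
\citet{jin} removed the need to know $\psi$, with regret $\wt O(d^{3/2}\sqrt T)$ at constant horizon. The rate $\wt O(d\sqrt T)$ is due to \citet{zanette}, and efficient algorithms with the optimal horizon dependence to \citet{he} and \citet{voql}. See \citet{zhao} for a recent variance-dependent refinement. The matching lower bounds come from linear bandits \citep{dani,zhou}, whose hypercube argument we also use. \citet{zzx} prove a gap-dependent lower bound for ellipsoidal optimism, but its dependence on $d$ is also that of an optimistic linear bandit algorithm. We know of no earlier lower bound above $d\sqrt T$ that holds for all fixed targets.

\citet{vaml} and \citet{ayoub} advocate fitting models to value functions. Our results show that this helps even when the model is exact and has few parameters. \citet{cheikhi} exhibit a gap in the opposite direction, where a model uses structure that value functions cannot express.

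Our first lower bound uses the Hadamard example of a badly complemented subspace, which goes back to \citet{sobczyk}. The main one is related to the uniform approximation property. \citet{jp} and \citet{bourgain} show that bounded operators fixing a given subspace of $L_1$ or $L_p$ can need superpolynomial rank. The Fourier transform of the invertible matrices, which we use as a dual witness, was applied to the communication complexity of singularity by \citet{sunwang}; see also \citet{ss}. These works control sup norms or $L_p$ norms. A regret bound requires more: the large values of a surrogate must create \emph{variance under a distribution of the same low-dimensional model}. Establishing this is the new step.

\section{Problem Formulation}
A \emph{task} consists of finite sets $\cS,\cA$, a start state $s_0$, a horizon $H$, a reward $r:\cS\times\cA\to[0,1]$, and features $\phi(s,a)\in\RR^d$ and $\psi(s)\in\RR^{d'}$. The task is known to the learner. As in \citet{yw}, the reward is arbitrary. The matrix $\Psi$ with rows $\psi(s)^\top$ has rank $d'$.

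\begin{assumption}[Transition core]\label{as:core}
There is an unknown $M^*\in\RR^{d\times d'}$ with $P(s'\mid s,a)=\phi(s,a)^\top M^*\psi(s')$. Moreover $\|\phi(s,a)\|_2\le1$, and $\|M^*\Psi^\top V\|_2\le\sqrt d\,\|V\|_\infty$ for all $V\in\RR^{\cS}$.
\end{assumption}
The second sentence is the usual normalization of linear MDPs \citep{jin}.

In episode $n\le N$ the learner runs a deterministic Markov policy $\pi_n$ from $s_0$ for $H$ steps. We put $T=NH$ and $\phi_{n,h}=\phi(s_{n,h},a_{n,h})$. The regret is $\EE\sum_{n\le N}(V_1^*(s_0)-V_1^{\pi_n}(s_0))$. Given $\chi:\cS\to\RR^D$, scaled so that $\|\chi(s)\|_2\le1$, define
\[
A_n=I+\sum_{t<n,\,h\le H}\phi_{t,h}\phi_{t,h}^\top,\qquad
Y_n=\sum_{t<n,\,h\le H}\phi_{t,h}\chi(s_{t,h+1})^\top,\qquad M_n=A_n^{-1}Y_n .
\]

\begin{definition}[Regression learner]
A \emph{regression learner} $\cK$ specifies targets $\chi$ and a tolerance $\tau\in(0,1]$. Before episode $n$ it receives $A_n$ and a matrix $\wt M_n$ with
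\begin{equation}\label{eq:tol}
\|A_n^{1/2}(\wt M_n-M_n)\|_F\le\tau .
\end{equation}
It chooses $\pi_n$ as an arbitrary randomized function of everything it has received so far. A \emph{solver} is a randomized rule that produces such matrices from the past policies and transitions. We write $\reg_\cK(T)$ for the supremum of the regret over all solvers and all cores satisfying Assumption \ref{as:core}.
\end{definition}

Condition \eqref{eq:tol} says that $\wt M_n$ minimizes the ridge objective, summed over all samples, to within $\tau^2$. Some positive tolerance is necessary for a general lower bound. With exact arithmetic, successive differences of $Y_n$ expose the individual episodes, and one real-valued target can encode the state. On the other hand, tolerance costs a confidence-ball argument only an additive $\tau$ in the radius. MatrixRL is the regression learner with $\chi$ proportional to $K_\psi^{-1}\psi$, where $K_\psi=\Psi^\top\Psi$.

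Below, $c>0$ and $C_0\ge1$ are absolute constants. We call $T$ \emph{large} if
\begin{equation}\label{eq:large}
N\ge(d\,|\cS|/\tau)^{C_0}.
\end{equation}

\section{Core Regression in Feature Space}

\subsection{As Many Targets as Features}
The sharper bound of \citet[Theorem 2]{yw} assumes
\[
\|\Psi^\top V\|_2\le C_\psi\|V\|_\infty\quad\text{for all }V,\qquad
\|K_\psi^{-1}\psi(s)\|_2\le C'_\psi\quad\text{for all }s,
\]
and its proof pays the product $C_\psi C'_\psi$. This product is never dimension-free.

\begin{proposition}\label{prop:reg}
For every $\psi$, we have $C_\psi C_\psi'\ge\sqrt{2d'/\pi}$.
\end{proposition}

The product can be much larger for a given $\psi$, but the weights of \citet{lewis} remove the excess.

\begin{theorem}\label{thm:upper}
For every task with $d'\le d$ there is a regression learner with $D=d'$ and $\tau=1$ such that $\reg_\cK(T)=O\big(H^{3/2}d\sqrt{d'T}\,\ln(1+T)\big)$.
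\end{theorem}

Up to the logarithm, this is the best that $d'$ targets allow at constant horizon.

\begin{theorem}\label{thm:square}
Let $m\ge2$ be a power of two, $d'=3m/2+2$ and $d\ge16d'$. There is a task with $H=3$ and $|\cS|=2m+3$ on which every regression learner with $D\ge d'$ targets satisfies, for large $T$,
\[
\reg_\cK(T)\ge c\,d\sqrt{\frac{d'\,T}{D-d'+1}} .
\]
\end{theorem}

\subsection{Polynomially Many Targets}
Theorem \ref{thm:square} leaves a possible remedy, since its bound loses its force once $D\ge2d'$. One could add products of features, random features, or targets designed for the reward. The next result rules out all such remedies of polynomial size.

\begin{theorem}\label{thm:poly}
Let $q\ge8$ be a power of two, $\ell\ge2$, and $d=q^{4\ell}$. There is a task with $H=3$, $d'\le d$ and $|\cS|=q^{\ell^2}+3$ on which every regression learner with $D<q^{\ell^2-\ell-1}$ targets satisfies, for large $T$,
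\[
\reg_\cK(T)\ge c\,d\sqrt{qT}.
\]
In particular, for an integer $C\ge1$ and $\ell=4C+2$, every learner with at most $d^C$ targets has regret at least $c\,d^{1+1/(32C+16)}\sqrt T$.
\end{theorem}

For fixed $C$, condition \eqref{eq:large} is polynomial in $d/\tau$. Letting $\ell$ grow gives a superpolynomial bound on the number of targets.

\begin{corollary}\label{cor:quasi}
Fix $a\ge1$. Suppose every task with $H=3$ and $d'\le d$ admits, for every $T\ge(d|\cS|)^a$, a regression learner with at most $D(d)$ targets, tolerance $\tau\ge|\cS|^{-a}$, and regret at most $d\sqrt T\ln^aT$. Then $D(d)\ge d^{\,c_a\ln d/\ln\ln d}$ for infinitely many $d$, where $c_a>0$ depends only on $a$.
\end{corollary}

\textbf{Proof Sketch.}
The first action $a$ leads to a state $x$ with law $p+\ip\theta a f$. The value of $x$ is determined by a function $v(x)\in\{0,1\}$ with $\ip fv\ge1/12$. The core selects $v$ from a known family, so the targets cannot be tailored to it. With samples of $v(x)$ this would be an ordinary linear bandit. We arrange that
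\begin{equation}\label{eq:var}
\ip fw^2\le\lambda^{-1}\,\mathrm{Var}_p(w)\qquad\text{for every linear combination $w$ of the targets.}
\end{equation}
Every unbiased surrogate for $v$ then has variance at least $\lambda/144$. This statement involves no solver and no tolerance. We turn it into regret $\Omega(d\sqrt{\lambda T})$ by showing that nonlinear processing of slightly perturbed sums recovers almost no further information.

For Theorem \ref{thm:poly}, the states are $\ell\times\ell$ matrices over $\FF_q$, and $v(x)$ indicates that $x-u$ is singular, for a hidden $u$. The functions $|\ker(x-u)|$ and $|\ker(x-u)|^2$ lie in a space of dimension at most $q^{4\ell}$ that does not depend on $u$. We build $f$ from the first and $p$ from the second. Then $f$ is within $O(q^{-1/2})$, in the $\chi^2$ norm of $p$, of a signed measure whose Fourier coefficients are all tiny. For most $u$, that measure is nearly orthogonal to all targets, which gives \eqref{eq:var} with $\lambda=q/5$.

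\textbf{Comparison with the minimax rate.}
Our MDPs are normalized linear MDPs with known rewards. The algorithm of \citet{he} has regret $\wt O(d\sqrt{H^3N}+d^7H^8)$ on them. The extra factors are therefore a cost of the summary and not of the environment.

\section{Core Regression in Kernel Space}
The kernel version of MatrixRL never forms its next-state features, so their number may be unlimited. Accordingly, let $\chi$ take values in the unit ball of any Hilbert space $\cH$, and read \eqref{eq:tol} in the Hilbert--Schmidt norm. Equivalently, the learner chooses any kernel on $\cS$ that is at most one on the diagonal. The accuracy of the regression now takes over the role of the dimension.

\begin{theorem}\label{thm:kernel}
On the task of Theorem \ref{thm:poly}, every regression learner with targets in a Hilbert space satisfies $\reg_\cK(T)\ge c\,d\sqrt{qT}$, provided that $T$ is large and
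\[
36\,d^2\tau^{-2}\ln N\le q^{\ell^2-\ell-1}.
\]
\end{theorem}

\textbf{Remark.}
Take an integer $C\ge1$ and $\ell=8C+14$. The condition holds whenever $\tau\ge d^{-C}$ and $\ln N\le d$, and the bound is $c\,d^{1+1/(64C+112)}\sqrt T$. So a kernel method can be minimax optimal only by relying on superpolynomially accurate regression.

\section{Summary}
Regression on $d'$ fixed targets has worst-case regret $\wt\Theta(d\sqrt{d'T})$ in the range of Theorem \ref{thm:square}. The regularity factor in the analysis of MatrixRL therefore cannot be removed by a better confidence ball. Neither polynomially many targets nor a kernel used at polynomial accuracy recovers the minimax rate. These bounds concern regression learners, in the worst case over solvers, and for $T$ satisfying \eqref{eq:large}. We have not matched them for $D$ much larger than $d'$. It remains open whether $d^{O(\log d)}$ targets always suffice when $d'\le d$.

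\appendix
\section{Analysis and Proofs}
The lower bounds have two parts. We first show that a family of distributions satisfying \eqref{eq:var} forces large regret (Sections \ref{sec:task} and \ref{sec:reduction}). We then construct two such families (Sections \ref{sec:square} and \ref{sec:poly}). The upper bound is proved last. Throughout, $\ip fg=\sum_xf(x)g(x)$.

\subsection{The Hard Tasks}\label{sec:task}
Fix a finite set $\cX$, a subspace $\cE\subseteq\RR^\cX$, and a family $\cV$ of functions $\cX\to\{0,1\}$. Let $d\ge8$ and $k=\lfloor(d-3)/2\rfloor\ge d/4$, and assume $k\ge8\ln|\cV|$. Choose $\xi:\cV\to\{\pm1\}^k$ with $\ip{\xi(v)}{\xi(v')}\le k/2$ for $v\ne v'$. A greedy choice succeeds because, by Hoeffding's inequality, each earlier word excludes at most a fraction $e^{-k/8}$ of the cube.

The task has $H=3$, states $\{s_0,s_+,s_-\}\cup\cX$, and actions $\{\pm1\}^k\times\cV$. Only the first component $a$ of an action matters at $s_0$, and only the second component $v'$ matters on $\cX$. The reward is $v'(x)/8$ at $x\in\cX$, one at $s_+$, and zero elsewhere. The state-action features occupy three orthogonal blocks:
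\[
\phi(s_0,a)=\tfrac1{\sqrt2}\big(1,\tfrac a{\sqrt k}\big)\oplus0\oplus0,\qquad
\phi(x,v')=0\oplus\tfrac1{\sqrt2}\big(1,\tfrac{\xi(v')}{\sqrt k}\big)\oplus0,\qquad
\phi(s_\pm,\cdot)=0\oplus0\oplus1 .
\]
A zero coordinate is appended if $d$ is even. The coordinates of $\psi$ are a basis of $\cE$, extended by zero, and the indicators of $s_+$ and $s_-$. Thus $d'=\dim\cE+2$.

For targets $\chi$, let $\cW_\chi\subseteq\RR^\cX$ be spanned by the constant function and the coordinates of $\chi$ restricted to $\cX$.

\begin{definition}[Blind triple]\label{def:blind}
Let $1\le\lambda\le|\cX|$. A triple $(p,f,v)\in\cE\times\cE\times\cV$ is \emph{$\lambda$-blind} for a subspace $\cW$ if
\begin{enumerate}
\item $p$ is a probability vector and $p(x)\ge1/(3|\cX|)$ for all $x$;
\item $\sum_xf(x)=0$, $|f|\le p$, and $\ip fv\ge1/12$;
\item $\ip fw^2\le\lambda^{-1}\sum_xp(x)w(x)^2$ for all $w\in\cW$.
\end{enumerate}
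\end{definition}

Given such a triple and $\theta\in\RR^k$ with $\|\theta\|_1\le1/2$, define an MDP by
\[
P(x\mid s_0,a)=p(x)+\ip\theta af(x),\qquad
P(s_\pm\mid x,v')=\tfrac12\Big(1\pm\tfrac{\ip{\xi(v')}{\xi(v)}}k\Big),\qquad
P(s_-\mid s_\pm,\cdot)=1 .
\]
For $V\in\RR^\cS$ with $V_\pm=V(s_\pm)$, we have $(PV)(s,\cdot)=\phi(s,\cdot)^\top\mu_V$, where
\[
\mu_V=\sqrt2\big(\ip pV,\ \sqrt k\ip fV\theta\big)\oplus
\sqrt2\Big(\tfrac{V_++V_-}2,\ \tfrac{V_+-V_-}2\,\tfrac{\xi(v)}{\sqrt k}\Big)\oplus V_- .
\]
Since $p,f\in\cE$, the vector $\mu_V$ is a linear function of $\Psi^\top V$, and this defines the core. We will only use $\|\theta\|_\infty\le1/(2k)$. Then $\|\mu_V\|_2^2\le6\|V\|_\infty^2$, so Assumption \ref{as:core} holds.

At $x\in\cX$ the action $v$ has value $1+v(x)/8$, and every other action has value at most $7/8$. Call an episode \emph{hidden} if its policy plays $v$ at stage two for every $x\in\cX$, and \emph{exposed} otherwise. As $P(x\mid s_0,a)\ge p(x)/2$, a policy with first action $a$ loses at least
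\begin{equation}\label{eq:loss}
\frac{\|\theta\|_1-\ip\theta a}{96}+\frac{\mathbf 1\{\text{exposed}\}}{48|\cX|}.
\end{equation}

\subsection{Regret Under a Blind Triple}\label{sec:reduction}
\begin{lemma}\label{lem:reduction}
Let $\cK$ have targets $\chi$, and let $(p,f,v)$ be $\lambda$-blind for $\cW_\chi$. Put $\Delta=\frac15\sqrt{\lambda/N}$. If $T$ is large, there are a solver and $\theta\in[-\Delta,\Delta]^k$ for which $\cK$ has regret at least $k\sqrt{\lambda N}/1000$.
\end{lemma}

We may assume $D\le|\cS|$ by working in the span of the values of $\chi$. Then $d,D,k,\lambda,|\cX|$ and $1/\tau$ are all at most $K=d|\cS|/\tau$. Each condition on $N$ below has the form $(K\ln N)^{O(1)}\le N^{\Omega(1)}$ with absolute exponents, so it follows from \eqref{eq:large} for a suitable $C_0$. In particular $k\Delta\le1/2$.

Write $a_t$ for the first action of episode $t$, $\phi_t=\phi(s_0,a_t)$, and $x_t$ for the state reached. The law of $x_t$ is $p_t=p+\ip\theta{a_t}f\ge p/2$. A hidden episode continues through $s_+$ to $s_-$, with features that do not depend on $x_t$. So $x_t$ does not enter $A_n$, and it enters $Y_n$ only through $\phi_t\chi(x_t)^\top$.

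\paragraph{The solver.}
It delays these terms and adds a little noise. Let
\[
\gamma=N^{-1/10},\qquad\rho=N^{-1/5},\qquad\bar\chi=\sum_xp(x)\chi(x).
\]
Divide the episodes into consecutive blocks. In a block that starts at episode $n_0$, put $\Lambda=A_{n_0}$, and put $z_t=\Lambda^{-1/2}\phi_t$ for its hidden episodes. Close the block after the first episode at which $\sum_t\|z_t\|^2>\gamma$. At that moment draw a $d\times D$ standard Gaussian matrix $Z$ and form the \emph{release}
\[
U=\sum_{t\text{ hidden in the block}}z_t(\chi(x_t)-\bar\chi)^\top+\rho Z .
\]
Obtain $\wt Y_n$ from $Y_n$ by replacing $\chi(x_t)$ with $\bar\chi$ in all hidden episodes and adding $\Lambda^{1/2}U$ for each closed block. Output $\wt M_n=A_n^{-1}\wt Y_n$. We call this rule the \emph{raw solver}. It does not depend on $\theta$.

A closed block has $\sum_t\|z_t\|^2\le2$. It multiplies $\det A_n$ by at least $\det(I+\sum_tz_tz_t^\top)\ge1+\gamma$. Since $\ln\det A_{N+1}\le d\ln(1+T)$, the number of closed blocks is at most
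\[
R=2d\ln(1+T)/\gamma .
\]

\begin{lemma}[Accuracy]\label{lem:acc}
For each $\theta\in[-\Delta,\Delta]^k$, with probability at least $1-1/N$ the raw solver satisfies \eqref{eq:tol} for all $n\le N$.
\end{lemma}
\begin{proof}
Every matrix $\Lambda$ used up to episode $n$ satisfies $\Lambda\preceq A_n$. Hence
\[
\|A_n^{-1/2}(\wt Y_n-Y_n)\|_F\le\rho\sum_{\text{closed blocks}}\|Z\|_F+\Big\|\sum_tz_t(\chi(x_t)-\bar\chi)^\top\Big\|_F .
\]
The last sum is over the past hidden episodes of the open block, so it has $\sum_t\|z_t\|^2\le\gamma$. The conditional mean of $\chi(x_t)-\bar\chi$ has norm at most $k\Delta$. These means contribute at most $k\Delta\sqrt{N\gamma}\le k\sqrt{\lambda\gamma}$.

Let $\iota=\ln(4N^2dD)$. Fix a possible starting episode of a block, and one entry of the centered sum. Both $z_t$ and the event that $t$ is hidden and does not close the block are determined before $x_t$ is drawn. The entry is thus a martingale whose increments have conditional range at most $2\|z_t\|$. By Hoeffding's lemma and the maximal inequality for nonnegative supermartingales, its absolute value ever exceeds $\sqrt{2\gamma\iota}$ with probability at most $2e^{-\iota}$. Likewise an entry of $Z$ exceeds $\sqrt{2\iota}$ in absolute value with probability at most $2e^{-\iota}$. There are at most $NdD$ events of each kind. With probability at least $1-1/N$, the error is therefore always at most
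\[
(\rho R+\sqrt\gamma)\sqrt{2dD\iota}+k\sqrt{\lambda\gamma}.
\]
Since $\rho/\gamma=N^{-1/10}$, this is at most $\tau$ for large $T$.
\end{proof}

Next we bound the information in a release. Gaussian noise hides, to second order, any function that is uncorrelated with the targets.

\begin{lemma}[Smoothing]\label{lem:smooth}
Let $x$ take finitely many values. Let $\delta(x)$ be a vector with $\|\delta(x)\|\le\delta_0$, and let $g(x)$ satisfy $\EE g=0$, $\EE[g\delta]=0$ and $\EE g^2\le2$. If $Z$ is an independent standard Gaussian vector, then
\[
\big\|\EE[g(x)\mid\delta(x)+Z]\big\|_{L^2}\le C_1\delta_0^2
\]
for an absolute constant $C_1$.
\end{lemma}
\begin{proof}
For $\delta_0>1$ use $\EE g^2\le2$. Otherwise put $L_x=\exp(\ip{\delta(x)}Z-\|\delta(x)\|^2/2)$. By Bayes' rule, the square of the left side is
\[
\EE_Z\frac{(\EE_x[gL_x])^2}{\EE_xL_x}\le\big\|\EE_x[gL_x]\big\|_{L^4}^2\,\big\|\EE_xL_x^{-1}\big\|_{L^2},
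\]
where we used the Jensen and Cauchy--Schwarz inequalities. The last factor is at most $e^{3/2}$. The hypotheses on $g$ give $\EE_x[gL_x]=\EE_x[g\,(L_x-1-\ip{\delta(x)}Z)]$. For $0\le t\le1$ and real $z$, Taylor's theorem gives
\[
|e^{tz-t^2/2}-1-tz|\le t^2(|z|+2)^2e^{|z|}.
\]
Hence $\|L_x-1-\ip{\delta(x)}Z\|_{L^4}=O(\delta_0^2)$ for each $x$, and the claim follows.
\end{proof}

\begin{lemma}[Information in a block]\label{lem:block}
Fix $b$ episodes with actions $a_t$ and vectors $z_t$, where $\sum_t\|z_t\|^2\le2$. If the states $x_t\sim p_t$ are independent, the Fisher information of $U$ about any coordinate $\theta_i$ is at most $4b/\lambda+128\,C_1^2\rho^{-4}$.
\end{lemma}
\begin{proof}
The score of $U$ is $\EE[\sum_ta_{t,i}\,(f/p_t)(x_t)\mid U]$. Write $f/p_t=w_t+g_t$, where $w_t$ is the orthogonal projection onto $\cW_\chi$ in $L^2(p_t)$. Both parts have mean zero, since $\sum_xf(x)=0$ and $\cW_\chi$ contains the constants. Also $\EE g_t^2\le\sum_xf^2/p_t\le2$. Blindness and $p\le2p_t$ give
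\[
(\EE w_t^2)^2=\ip f{w_t}^2\le(2/\lambda)\,\EE w_t^2 .
\]
By independence, the parts $w_t$ contribute at most $\sqrt{2b/\lambda}$ to the $L^2$ norm of the score.

Conditioning also on all $x_{t'}$ with $t'\ne t$ can only increase $\|\EE[g_t(x_t)\mid U]\|_{L^2}$. It leaves the observation $\delta(x_t)+Z$, where $\delta(x)=z_t(\chi(x)-\bar\chi)^\top/\rho$. The entries of $\delta$ lie in $\cW_\chi$, and $\|\delta\|_F\le2\|z_t\|/\rho$. By Lemma \ref{lem:smooth}, the parts $g_t$ contribute at most $\sum_t4C_1\|z_t\|^2/\rho^2\le8C_1/\rho^2$. Add the two bounds and square.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:reduction}]
First run $\cK$ with the raw solver. We claim that the regret is at least $k\sqrt{\lambda N}/960$ for some $\theta\in[-\Delta,\Delta]^k$. We may assume that it is at most $k\sqrt{\lambda N}$ on the whole cube. By \eqref{eq:loss}, the expected number of exposed episodes is then at most $48|\cX|k\sqrt{\lambda N}$ for every such $\theta$.

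Let the \emph{transcript} consist of the learner's random seed, the trajectories of the exposed episodes, and the releases. All inputs and policies of the learner are functions of the transcript. Nothing in the transcript depends on the hidden states of a block before that block closes. We may therefore draw those states at closing time, independently, with laws $p_t$.

The density of the transcript is a product of conditional densities, one for each exposed episode and each release. Each is smooth in $\theta$ with bounded score. The conditional scores are martingale differences, so their Fisher informations add. An exposed episode contributes $\sum_xf^2/p_t\le2$, and Lemma \ref{lem:block} bounds the releases. The total information about $\theta_i$ is at most
\[
\frac{4N}\lambda+128\,C_1^2R\rho^{-4}+96|\cX|k\sqrt{\lambda N}\le\frac{5N}\lambda ,
\]
because $R\rho^{-4}=2dN^{9/10}\ln(1+T)$ and $T$ is large.

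Now move $\theta_i$ from $-\Delta$ to $\Delta$. The derivative of the density has $L^1$ norm at most the square root of the Fisher information. So the law of the transcript moves by at most $\Delta\sqrt{5N/\lambda}<1/2$ in total variation. For $\theta$ uniform on $\{\pm\Delta\}^k$, it follows that $\Pr[a_{t,i}\ne\mathrm{sign}\,\theta_i]\ge1/4$ for all $t$ and $i$. By \eqref{eq:loss}, the average regret is at least
\[
\frac{Nk}{96}\cdot\frac{2\Delta}4=\frac{k\sqrt{\lambda N}}{960},
\]
which proves the claim.

Finally, let the solver output the exact $M_n$ whenever the raw output violates \eqref{eq:tol}. By Lemma \ref{lem:acc}, the two runs agree with probability at least $1-1/N$. Their regrets differ by at most $3$, which is absorbed for large $T$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:square}}\label{sec:square}
Let $\mathbf S$ be the Sylvester--Hadamard matrix of order $m$, divided by $\sqrt m$. It is symmetric and orthogonal with trace zero, so $\mathcal F=\{y:\mathbf Sy=y\}$ has dimension $m/2$. Any projection $\Gamma$ onto $\mathcal F$ satisfies $\mathbf S\Gamma=\Gamma$. Hence
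\begin{equation}\label{eq:proj}
\frac m2=\tr(\mathbf S\Gamma)\le\frac1{\sqrt m}\sum_{i,i'}|\Gamma_{ii'}|\le\sqrt m\,\|\Gamma\|_{1\to1}.
\end{equation}

Take $\cX=[m]\times\{\pm\}$ and $\cV=\{0,1\}^\cX$. Define $(Og)_i=g(i,+)-g(i,-)$ and $(Jy)(i,\pm)=\pm y_i/2$. Both maps are contractions in $\ell_1$, and $OJ$ is the identity. Put $\cE=\{g:Og\in\mathcal F\}$, of dimension $3m/2$, and let $\cE_0$ be its subspace of zero-sum vectors. The condition $d\ge16d'$ gives $k\ge12m\ge8\ln|\cV|$.

Let $\cW=\cW_\chi$ and $j=D-d'+4\ge4$. We claim that there are $f_0\in\cE_0$ and $g\in\RR^\cX$ with
\begin{equation}\label{eq:pair}
f_0-g\perp\cW,\qquad\|f_0\|_1=1,\qquad\|g\|_1\le3\sqrt{j/m}.
\end{equation}
If $\cE_0\cap\cW^\perp\ne\{0\}$, take $g=0$. Otherwise $\mathcal U=\cE_0\oplus\cW^\perp$ has codimension $\dim\cW-3m/2+1\le j$. By \citet{ks}, any subspace of dimension at most $j$ in a normed space is the range of a projection of norm at most $\sqrt j$. Apply this to the annihilator of $\mathcal U$, and subtract the adjoint from the identity. This gives a projection $Q$ of $\ell_1(\cX)$ onto $\mathcal U$ of norm at most $1+\sqrt j\le\frac32\sqrt j$.

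Let $\Pi:\mathcal U\to\cE_0$ be the projection along $\cW^\perp$. Since $J\mathcal F\subseteq\cE_0$, the map $O\Pi QJ$ is a projection onto $\mathcal F$. By \eqref{eq:proj}, $\|\Pi\|_{1\to1}\ge\frac13\sqrt{m/j}$. Choose $g$ attaining this norm, scaled so that $f_0=\Pi g$ has norm one. This proves \eqref{eq:pair}.

Let $p_0$ be the average of three probability vectors: the uniform one, $|f_0|$, and $|g|/\|g\|_1$ (uniform if $g=0$). Put
\[
p(i,\pm)=\tfrac12\big(p_0(i,+)+p_0(i,-)\big),\qquad f=f_0/6,\qquad v=\mathbf 1\{f>0\}.
\]
Then $Op=0$, so $p\in\cE$. The first two conditions of Definition \ref{def:blind} hold, with $\ip fv=1/12$. Also $\sum_xg^2/p\le6\|g\|_1^2$. For $w\in\cW$,
\[
\ip fw^2=\frac{\ip gw^2}{36}\le\frac{\|g\|_1^2}6\sum_xp\,w^2\le\frac{3j}{2m}\sum_xp\,w^2 .
\]
The same inequality holds with constant one, because $|f|\le p$. So the triple is $\lambda$-blind with $\lambda=\max\{1,2m/(3j)\}\ge d'/(18(D-d'+1))$. Lemma \ref{lem:reduction} completes the proof. \qed

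\subsection{Proof of Theorem \ref{thm:poly} and Corollary \ref{cor:quasi}}\label{sec:poly}
Let $\cX=\FF_q^{\ell\times\ell}$. In this section $\EE$ is the uniform average over $\cX$. Write $\nu(x)=\dim\ker x$ and $\kappa(x)=q^{\nu(x)}$. Let $\cE$ be spanned by the indicators
\[
x\mapsto\mathbf 1\{xy=z,\ xy'=z'\},\qquad y,y',z,z'\in\FF_q^\ell .
\]
There are $q^{4\ell}$ of them and more than two vanish identically, so $d'\le d$. For every $u\in\cX$,
\[
\kappa(x-u)^2=\sum_{y,y'}\mathbf 1\{xy=uy,\ xy'=uy'\}.
\]
Keeping only $y'=0$ gives $\kappa(x-u)$, and keeping only $y=y'=0$ gives $1$. All three functions therefore lie in $\cE$. Let $\cV$ consist of the functions $v_u(x)=\mathbf 1\{\nu(x-u)\ge1\}$. Then $8\ln|\cV|\le8\ell^2\ln q\le k$.

Let $\pi_j=\Pr[\nu(x)=j]$. We have $\pi_0=\prod_{i=1}^\ell(1-q^{-i})\ge2/3$. There are at most $\frac32q^{j(\ell-j)}$ subspaces of dimension $j$, and each lies in $\ker x$ with probability $q^{-\ell j}$. So $\pi_j\le2q^{-j^2}$. Counting vectors, and pairs of vectors according to their rank, gives
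\[
\mu:=\EE\kappa=2-q^{-\ell},\qquad\mu_2:=\EE\kappa^2\le1+(q+1)+1\le2q .
\]
Define
\[
\mathsf p=\frac12\Big(1+\frac{\kappa^2}{\mu_2}\Big)\ge\frac12+\frac{\kappa^2}{4q},\qquad
\mathsf f=\frac{\kappa-\mu}4,\qquad
p_u(x)=\frac{\mathsf p(x-u)}{|\cX|},\qquad f_u(x)=\frac{\mathsf f(x-u)}{|\cX|}.
\]
If $\nu=0$ then $|\mathsf f|\le1/4$. If $\nu\ge1$ then $0\le\mathsf f\le\kappa^2/(4q)$. Moreover $\EE\mathsf f=0$ and $\ip{f_u}{v_u}=\pi_0(\mu-1)/4\ge1/12$. So each triple $(p_u,f_u,v_u)$ satisfies the first two conditions of Definition \ref{def:blind}.

The witness for the third condition is
\[
\sigma(x)=(-1)^{\nu(x)}\prod_{i=1}^{\nu(x)}(q^i-1),\qquad\sigma_u(x)=\sigma(x-u).
\]
Its Fourier transform is a known Gauss sum \citep{lihu}, whose evaluation we include.

\begin{lemma}[Flat spectrum]\label{lem:flat}
We have $\EE\sigma=0$, and for every $w:\cX\to\RR$,
\[
\EE_u\big(\EE[\sigma_uw]\big)^2\le q^{-\ell(\ell-1)}\,\EE w^2 .
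\]
\end{lemma}
\begin{proof}
Let $\omega:\FF_q\to\{\pm1\}$ be a nontrivial additive character. The sum $\sum_{B\in GL_\ell}\omega(\tr Bx)$ depends only on the rank $r$ of $x$. Call it $G_\ell(r)$, and take $x$ diagonal, so that $\tr Bx=B_{11}+\dots+B_{rr}$.

Suppose $r\ge1$. Adding to the first column of $B$ a linear combination of the other columns preserves invertibility. Among the diagonal entries it changes only $B_{11}$. Averaging over these operations cancels all $B$ except those with $B_{12}=\dots=B_{1\ell}=0$. Such a matrix consists of a nonzero $B_{11}$, any $\ell-1$ entries below it, and an invertible lower right block. Hence $G_\ell(r)=-q^{\ell-1}G_{\ell-1}(r-1)$. Since $G_j(0)=|GL_j|=q^{j(j-1)/2}\prod_{i\le j}(q^i-1)$, we obtain
\[
\sigma(x)=(-1)^\ell q^{-\ell(\ell-1)/2}\sum_{B\in GL_\ell}\omega(\tr Bx).
\]
The functions $x\mapsto\omega(\tr Bx)$, for $B\in\cX$, are the characters of $\cX$. Thus $\sigma$ has mean zero, and its Fourier coefficients have modulus at most $q^{-\ell(\ell-1)/2}$. Apply Parseval's identity.
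\end{proof}

\begin{lemma}[Approximation in the model's own norm]\label{lem:close}
The function $g=4\mathsf f+\sigma$ satisfies $\EE[g^2/\mathsf p]\le45/q$.
\end{lemma}
\begin{proof}
If $\nu=0$ then $g=2-\mu=q^{-\ell}$. If $\nu=1$ then $g=1-\mu$, so $|g|\le1$. If $\nu=j\ge2$ then $|g|\le2q^{j(j+1)/2}$. Use $\mathsf p\ge1/2$ for $\nu=0$, and $\mathsf p\ge q^{2j-1}/4$ for $\nu=j\ge1$. This gives
\[
\EE\frac{g^2}{\mathsf p}\le2q^{-2\ell}+\frac2q\cdot\frac4q+\sum_{j\ge2}2q^{-j^2}\cdot4q^{j^2+j}\cdot4q^{1-2j}
\le2q^{-2\ell}+\frac8{q^2}+\frac{32}{q-1}\le\frac{45}q .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:blind}
If $(\EE[\sigma_uw])^2\le\EE w^2/q$ for all $w\in\cW$, then $(p_u,f_u,v_u)$ is $(q/5)$-blind for $\cW$.
\end{lemma}
\begin{proof}
We have $4\ip{f_u}w=\EE[g(\cdot-u)\,w]-\EE[\sigma_uw]$. Bound the first term by the Cauchy--Schwarz inequality and Lemma \ref{lem:close}. For the second, use $\EE w^2\le2\sum_xp_uw^2$. The result is
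\[
\ip{f_u}w^2\le\frac{(\sqrt{45}+\sqrt2)^2}{16q}\sum_xp_uw^2\le\frac5q\sum_xp_uw^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:poly}]
Let $w_1,w_2,\dots$ be an orthonormal basis of $\cW_\chi$ for the uniform measure. It has at most $D+1\le q^{\ell^2-\ell-1}$ elements. By Lemma \ref{lem:flat}, some $u$ satisfies $\sum_i(\EE[\sigma_uw_i])^2\le1/q$. This implies the hypothesis of Lemma \ref{lem:blind}, and Lemma \ref{lem:reduction} applies with $\lambda=q/5$.

If $\ell=4C+2$, then $d^C=q^{4C\ell}<q^{\ell^2-\ell-1}$ and $\sqrt q=d^{1/(32C+16)}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:quasi}]
Let $\ell\to\infty$, and take a power of two $q\in[\ell^{5a},2\ell^{5a})$. Take $N=\lceil(d|\cS|^{1+a})^{aC_0}\rceil$, so that both lower limits on $T$ hold. Then $\ln T=O_a(\ell^2\ln\ell)$, and so $c\sqrt q>\ln^aT$ for large $\ell$. Theorem \ref{thm:poly} forces $D(d)\ge q^{\ell^2-\ell-1}\ge d^{(\ell-2)/4}$. Finally, $\ell=\Theta_a(\ln d/\ln\ln d)$.
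\end{proof}

\subsection{Proof of Proposition \ref{prop:reg} and Theorem \ref{thm:upper}}
\begin{proof}[Proof of Proposition \ref{prop:reg}]
This is the Gaussian averaging behind the little Grothendieck theorem. By duality, $\|\Psi y\|_1\le C_\psi\|y\|_2$ for all $y$. Averaging over a standard Gaussian $y$ gives $\sqrt{2/\pi}\sum_s\|\psi(s)\|_2\le C_\psi\sqrt{d'}$. On the other hand,
\[
d'=\sum_s\psi(s)^\top K_\psi^{-1}\psi(s)\le C'_\psi\sum_s\|\psi(s)\|_2 .\qedhere
\]
\end{proof}

We use the self-normalized inequality of \citet[Theorem 1]{aps}. Let $\phi_t$ be predictable, let $\eta_t$ be conditionally centered and $1$-subgaussian, and put $\Sigma_n=I+\sum_{t\le n}\phi_t\phi_t^\top$. With probability at least $1-\delta$, for all $n$,
\begin{equation}\label{eq:aps}
\Big\|\Sigma_n^{-1/2}\sum_{t\le n}\phi_t\eta_t\Big\|_2^2\le\ln\det\Sigma_n+2\ln(1/\delta).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
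By \citet{lewis}, after an invertible linear change of $\psi$ we have $\sum_s\psi(s)\psi(s)^\top/\|\psi(s)\|_2=I$, where zero vectors are omitted. This change does not affect $M^*\Psi^\top$. Take $\chi=\psi/\|\psi\|_2$, with $\chi=0$ where $\psi=0$. Then $\EE[\chi(s')^\top\mid s,a]=\phi(s,a)^\top M^*$. Taking traces gives $\sum_s\|\psi(s)\|_2=d'$. The Cauchy--Schwarz inequality then gives $\|\Psi y\|_1\le\sqrt{d'}\|y\|_2$, that is, $\|\Psi^\top V\|_2\le\sqrt{d'}\|V\|_\infty$.

Put $S_n=Y_n-(A_n-I)M^*$, so that $M_n-M^*=A_n^{-1}(S_n-M^*)$. Apply \eqref{eq:aps} to $S_ny$ for each $y$ in a $\frac12$-net of the unit sphere, of size at most $5^{d'}$. With probability at least $1-1/T$, for all $n$,
\[
\|A_n^{-1/2}S_n\|_{\rm op}\le\alpha:=2\sqrt{d\ln(1+T)+2d'\ln5+2\ln T}.
\]
On this event, for every $V$ with $\|V\|_\infty\le H$,
\[
|\phi^\top(\wt M_n-M^*)\Psi^\top V|\le\beta\|\phi\|_{A_n^{-1}},\qquad\beta:=H\big((\alpha+1)\sqrt{d'}+\sqrt d\big).
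\]

The rest follows \citet{yw}. Act greedily with respect to
\[
Q_{n,h}=r+\phi^\top\wt M_n\Psi^\top V_{n,h+1}+\beta\|\phi\|_{A_n^{-1}},
\]
where $V_{n,H+1}=0$ and $V_{n,h}$ is $\max_aQ_{n,h}$ clipped to $[0,H]$. On the event above, backward induction gives $V_{n,h}\ge V_h^*$. Along $\pi_n$ it also gives
\[
V_{n,h}-V_h^{\pi_n}\le\min\{H,2\beta\|\phi\|_{A_n^{-1}}\}+P(V_{n,h+1}-V^{\pi_n}_{h+1}).
\]
With $w_{n,h}=\|\phi_{n,h}\|_{A_n^{-1}}$, the regret is thus at most $1+2\beta\,\EE\sum_{n,h}\min\{1,w_{n,h}\}$. For each $n$,
\[
\sum_h\min\{1,w_{n,h}^2\}\le2H\ln\Big(1+\sum_hw_{n,h}^2\Big)\le2H\ln\frac{\det A_{n+1}}{\det A_n}.
\]
Summing over $n$ and using the Cauchy--Schwarz inequality bounds the regret by $1+2\beta\sqrt{2HdT\ln(1+T)}$. For $d'\le d$ we have $\beta=O(H\sqrt{dd'\ln(1+T)})$.
\end{proof}

\section{Extension to Kernels}
\begin{proof}[Proof of Theorem \ref{thm:kernel}]
The values of $\chi$ span a finite-dimensional subspace of $\cH$, in which we choose orthonormal coordinates. Let $\zeta=q^{-\ell(\ell-1)/2}$. Summing Lemma \ref{lem:flat} over the coordinates shows that $\|\EE[\sigma_u\chi]\|\le\zeta$ for some $u$. Write $(p,f,v)=(p_u,f_u,v_u)$, and extend $v$ by zero outside $\cX$. Since $\EE\sigma_u=0$, we have $\EE[\sigma_uv]=-\pi_0$. Put
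\[
b=-\EE[\sigma_u\chi]/\pi_0,\qquad\chi'=(\chi-vb)/2 .
\]
Then $\|b\|\le3\zeta/2$, $\|\chi'\|\le1$ and $\EE[\sigma_u\chi']=0$. By Lemma \ref{lem:blind}, the triple is $(q/5)$-blind for $\cW_{\chi'}$.

Given the learner $\cK$, define a learner $\cK'$ with targets $\chi'$ and tolerance $\tau/4$. On input $(A_n,\wt M'_n)$ it passes $A_n$ and
\[
\wt M_n=2\wt M'_n+\ip pv\,A_n^{-1}\sum_{t<n}\phi_tb^\top
\]
to $\cK$, and plays the policy that $\cK$ returns. Here $\phi_t=\phi(s_0,a_t)$, which $\cK'$ knows. After enlarging $C_0$, Lemma \ref{lem:reduction} gives a solver and $\theta\in[-\Delta,\Delta]^k$ for which $\cK'$ has regret at least $k\sqrt{qN/5}/1000$.

It remains to check that $\wt M_n$ is accurate for $\chi$. The exact solutions satisfy $M_n=2M_n'+A_n^{-1}\sum_{t<n}\phi_tv(x_t)b^\top$, so
\[
\|A_n^{1/2}(\wt M_n-M_n)\|_F\le\frac\tau2+\|b\|\,\Big\|A_n^{-1/2}\sum_{t<n}\phi_t\big(v(x_t)-\ip pv\big)\Big\|_2 .
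\]
The conditional mean of $v(x_t)-\ip pv$ is at most $k\Delta$ in absolute value. Since $\sum_{t<n}\phi_t\phi_t^\top\preceq A_n$, these means contribute at most $k\Delta\sqrt N\le d\sqrt q$ to the last norm. By \eqref{eq:aps}, with probability at least $1-1/N$ the centered part contributes at most $\sqrt{d\ln(1+N)+2\ln N}$ for all $n$. The error is then at most
\[
\frac\tau2+3\zeta d\sqrt{q\ln N}\le\tau ,
\]
by the hypothesis on $\tau$. Replacing $\wt M_n$ with $M_n$ whenever \eqref{eq:tol} fails gives a solver for $\cK$, and changes the regret by at most $3$.
\end{proof}

\end{document}
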